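\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of optimal recovery\\ under an unknown nonlinear transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the binary single-index model, a label depends on a Gaussian vector $X\in\RR^p$ through an unknown function of $\la X,\beta^*\ra$. Yi, Wang, Caramanis and Liu showed that truncated power iteration, started from a convex relaxation, recovers an $s$-sparse $\beta^*$ from $n$ samples with geometric convergence and optimal error $\sqrt{s\log p/n}$. We give a short proof of this theorem. Once each iterate is rescaled to the point of its line nearest to $\beta^*$, the error obeys a three-term identity, and convergence follows from a scalar recursion. No eigenvalue or eigenvector perturbation theory is needed. We also prove the accompanying low dimensional bound and minimax lower bound.
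\end{abstract}

\section{Introduction}

Let $X\sim\mathcal N(0,I_p)$ with $p\ge2$, and let $Y\in\{-1,1\}$ satisfy
\begin{equation}\label{model}
\EE(Y\mid X)=f(\la X,\beta^*\ra).
\end{equation}
Both the unit vector $\beta^*$ and the link function $f:\RR\to[-1,1]$ are unknown. The task is to recover $\beta^*$ from independent copies $(y_1,x_1),\dots,(y_n,x_n)$ of $(Y,X)$.

\citet{YWCL} form a matrix $M$ from differences of samples and estimate $\beta^*$ by power iteration on $M$. Their main theorem (Theorem 3.7 there) treats sparse $\beta^*$, for which the iteration is truncated and is initialized by a semidefinite program. Its proof invokes the convergence theorem of \citet{YZ} and the analysis of the program by \citet{VCLR}.

Most of the difficulty lies in the first of these results. At each step, Yuan and Zhang introduce the leading eigenvector of a principal submatrix of $M$. They locate it by Weyl's inequality and an eigenvector perturbation lemma, and they prove that a power step makes progress toward it. They then transfer this progress back to $\beta^*$ and subtract the correlation lost in truncation.

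\medskip
{\bf Main contributions.} We show that these intermediate eigenvectors can be dispensed with. Up to scale, $\EE M$ equals $A=(1-g)I+guu^\top$, where $u=\pm\beta^*$ and $0<g<1$. The algorithm ignores the length of an iterate $\beta$, so we may replace $\beta$ by $x=\la\beta,u\ra\beta$. Then $\|x-u\|$ is the sine of the angle between $\beta$ and $u$, and
\begin{equation}\label{idea}
Ax-u=(1-g)(x-u)-g\|x-u\|^2\,u .
\end{equation}
Thus the one direction in which $A$ does not contract contributes only at second order. Sampling noise adds a third term, and truncation costs a factor close to one. Normalization costs nothing, because the next rescaling again picks the point of the line nearest to $u$.

The full argument, including the initialization, is in \S\ref{pf:high}. Its only outside inputs are the scalar Bernstein inequality and the usual net of the sphere. It gives the original contraction factor for the original algorithm, with a better dependence on the gap $g$ in the statistical error. The original statement leaves the sign of $\beta^*$ and the dependence of its constants on $f$ implicit. We make both explicit in \S\ref{ssec:cond} and Remark~\ref{rem:const}.

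\medskip
{\bf Related works.} The closest earlier argument is that of \citet{Liu} for the projected power method. They also compare each iterate directly with the population eigenvector, as \citet{HP} do for the noisy power method. Their one-step bound carries the factor $2\lambda_2/\lambda_1$, where $\lambda_1,\lambda_2$ are the top two population eigenvalues. This factor exceeds one for every odd link (see \S\ref{ssec:cond}), so their bound does not give the theorem. Recursions for the sine of the angle also appear in the work of \citet{LWB} on sparse power factorization.

Two recent analyses of truncated power iteration allow a small initial overlap, which we do not need. \citet{KSTZ} study a variant with restarts and fresh samples at each step. \citet{HMWW} approximate the leading eigenvector of the matrix being iterated, which need not be close to $\beta^*$ when $p\gg n$. The two-stage design for sparse PCA goes back to \citet{WLL}.

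Our auxiliary lemmas use known ideas, and we prove them in full. Lemma~\ref{lem:mean} is due to \citet{YWCL}. Lemma~\ref{lem:trunc} rests on an easy form of the hard thresholding inequality whose sharp constant was found by \citet{SL}; see also \citet{JTK} and the truncation lemma of \citet{YZ}. Lemma~\ref{lem:init} is the rank-one case of the argument of \citet{VCLR}, whose curvature lemma here becomes an identity. The low dimensional proof is the classical one. The lower bound combines the standard independent-block prior with a Fano argument that needs no packing set, in the spirit of \citet{DW} and \citet{GMS}. Our contribution is the use of \eqref{idea} to replace the convergence theory.

\section{Example models}

Three links considered by \citet{YWCL} illustrate \eqref{model}.
\begin{itemize}
\item \emph{Logistic regression} with zero intercept, and with labels flipped with probability $p_{\rm e}<1/2$, has $f(z)=(1-2p_{\rm e})\tanh(z/2)$.
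\item \emph{One-bit compressed sensing} has $f(z)=\sign(z)$.
\item \emph{One-bit phase retrieval} with threshold $\theta>0$ has $f(z)=\sign(|z|-\theta)$.
\end{itemize}
The first two links are odd and the third is even. The upper bounds below assume no symmetry, monotonicity or continuity.

\section{Main results}

We write $\|\cdot\|$ for the Euclidean and operator norms. For an index set $J$, the vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere. For a symmetric matrix $B$, let $\|B\|_{(\ell)}$ be the largest operator norm of a principal submatrix of order at most $\ell$.

\subsection{Conditions for success}\label{ssec:cond}

For $Z\sim\mathcal N(0,1)$, put $\mu_j=\EE[f(Z)Z^j]$ and
\[
\phi=\mu_1^2-\mu_0\mu_2+\mu_0^2,\qquad v=1-\mu_0^2,\qquad \lambda=v+\phi,\qquad g=\phi/\lambda .
\]
As in \citet{YWCL}, the upper bounds assume $\phi>0$. Then $f$ is not almost everywhere constant, so $v>0$ and $0<g<1$. The contraction factor of that paper is
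\begin{equation}\label{kappa}
\kappa=\frac{4v+\phi}{4v+3\phi}=1-\frac{2g}{4-g}\in\Bigl[1-\frac{2g}3,\;1-\frac g2\Bigr].
\end{equation}
An odd link has $v=1$ and $\phi=\mu_1^2\le2/\pi$, so its eigenvalue ratio $1-g$ exceeds $1/2$.

The pairs $(f,\beta^*)$ and $(f(-\,\cdot),-\beta^*)$ give the same distribution and the same $\phi$. Every recovery guarantee must therefore be read up to a sign.

\subsection{Second moment estimator}

Take $n$ even and define
\[
M=\frac2n\sum_{i=1}^{n/2}(y_{2i}-y_{2i-1})^2(x_{2i}-x_{2i-1})(x_{2i}-x_{2i-1})^\top,\qquad E=M-\EE M .
\]

\begin{lemma}\label{lem:mean}
We have $\EE M=4vI+4\phi\,\beta^*\beta^{*\top}$, and $\phi\le\lambda\le2$.
\end{lemma}

\begin{proof}
Split $X$ into its independent components along and orthogonal to $\beta^*$. This gives
\[
\EE Y=\mu_0,\qquad \EE(YX)=\mu_1\beta^*,\qquad \EE(YXX^\top)=\mu_0I+(\mu_2-\mu_0)\beta^*\beta^{*\top}.
\]
For an independent copy $(Y',X')$ we have $(Y-Y')^2=2-2YY'$. Hence
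\[
\EE M=4I-4\,\EE Y\,\EE(YXX^\top)+4\,\EE(YX)\,\EE(YX)^\top,
\]
which is the stated formula. Finally, $4\lambda=\beta^{*\top}(\EE M)\beta^*\le4\,\EE\la X-X',\beta^*\ra^2=8$.
\end{proof}

\begin{lemma}\label{lem:conc}
There is an absolute constant $K\ge2$ with the following properties.
\begin{enumerate}
\item[(a)] For each integer $\ell\ge1$ with $n\ge\ell\log p$, we have $\|E\|_{(\ell)}\le K\sqrt{\ell\log p/n}$ with probability at least $1-2p^{-2\ell}$.
\item[(b)] If $n\ge p$, then $\|E\|\le K\sqrt{p/n}$ with probability at least $1-2e^{-p}$.
\end{enumerate}
\end{lemma}

The proof is in \S\ref{pf:conc}. From now on $K$ denotes this constant.

\subsection{Low dimensional recovery}

Without sparsity, the algorithm is $\beta^{t+1}=M\beta^t/\|M\beta^t\|$, started from a unit vector $\beta^0$. Let $\widehat\beta$ be a leading unit eigenvector of $M$ and suppose $\alpha=\la\beta^0,\widehat\beta\ra\ne0$. The following is Theorem 3.5 of \citet{YWCL}, whose parameters simplify to $\gamma=1-g/2$ and $\xi=g/(4-g)$.

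\begin{theorem}\label{thm:low}
Let $C=K/v$ and $n\ge C^2p/\xi^2$. With probability at least $1-2e^{-p}$, there is a sign $\sigma$ such that for all $t\ge0$,
\[
\|\beta^t-\sigma\beta^*\|\le
\underbrace{C\,\frac{\lambda}{\phi}\sqrt{\frac pn}}_{\text{statistical error}}
+\underbrace{\sqrt{\frac{1-\alpha^2}{\alpha^2}}\;\gamma^t}_{\text{optimization error}} .
\]
\end{theorem}

The proof is in \S\ref{pf:low}.

\subsection{High dimensional recovery}

Now suppose $\beta^*$ has at most $s$ nonzero entries. Let $T_k(y)$ be obtained by keeping the $k$ entries of $y$ of largest magnitude (all of them if $k\ge p$), zeroing the rest, and normalizing to unit length. Ties are broken arbitrarily, and $T_k(0)=e_1$. With parameters $\rho$ and $k$, Algorithm 2 of \citet{YWCL} is as follows.
\begin{enumerate}
\item Let $\Pi$ maximize $\la M,\Pi\ra-\rho\sum_{i,j}|\Pi_{ij}|$ subject to $\Tr\Pi=1$ and $0\preceq\Pi\preceq I$.
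\item Let $w$ be a leading unit eigenvector of $\Pi$, and set $\beta^0=T_k(w)$.
\item Iterate $\beta^{t+1}=T_k(M\beta^t)$.
\end{enumerate}

\begin{theorem}\label{thm:high}
Suppose $k\ge36s/g^2$ and $2K\sqrt{\log p/n}\le\rho\le\phi/(7s)$. With probability at least $1-4p^{-4}$, there is a sign $\sigma$ such that for all $t\ge0$,
\[
\|\beta^t-\sigma\beta^*\|\le
\underbrace{\frac{12K}{\phi}\sqrt{\frac{k\log p}{n}}}_{\text{statistical error}}
+\underbrace{\frac{2s\rho}{\phi}\Bigl(1-\frac{2g}3\Bigr)^t}_{\text{optimization error}} .
\]
\end{theorem}

The proof is in \S\ref{pf:high}. Substituting the original tuning parameters gives Theorem 3.7 of \citet{YWCL}. Put $\omega=\min\{(1-\kappa^{1/2})/2,\,1/8\}$.

\begin{corollary}\label{cor:high}
Fix $C_1\ge2K/v$, an integer $C_2\ge36$, and $C_3\ge7C_1^2$. Let $C_4=50K\sqrt{C_2}/v$. Suppose
\[
\rho=C_1\lambda\sqrt{\frac{\log p}n},\qquad
k=C_2\max\bigl\{\lceil(\kappa^{-1/2}-1)^{-2}\rceil,1\bigr\}\,s,\qquad
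n\ge n_{\min}=\frac{C_3\,s^2\log p}{g^2\kappa\omega}.
\]
With probability at least $1-4p^{-4}$, there is a sign $\sigma$ such that for all $t\ge0$,
\begin{equation}\label{orig}
\|\beta^t-\sigma\beta^*\|\le C_4\,\frac{\lambda^{5/2}v^{1/2}}{\phi^3}\sqrt{\frac{s\log p}n}+\kappa^t\sqrt\omega .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{kappa}, $(1-g/2)^{-1}\le\kappa^{-1}\le1+2g$. Hence $g/4\le\kappa^{-1/2}-1\le g$, and so $36s/g^2\le k\le17C_2s/g^2$. The choice of $C_1$ gives $\rho\ge2K\sqrt{\log p/n}$, and the bound on $n$ gives $(s\rho/\phi)^2\le\omega/7<1/49$. Thus Theorem~\ref{thm:high} applies, with optimization error at most $\kappa^t\sqrt\omega$. Its statistical error is at most $50K\sqrt{C_2}\,(g\phi)^{-1}\sqrt{s\log p/n}$, and
\[
\frac1{g\phi}=\frac{g}{\sqrt{\lambda v}}\cdot\frac{\lambda^{5/2}v^{1/2}}{\phi^3}\le\frac gv\cdot\frac{\lambda^{5/2}v^{1/2}}{\phi^3}.
\]
This proves \eqref{orig}, with a factor $g$ to spare in the first term.
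\end{proof}

\begin{remark}\label{rem:const}
Our constants depend on $f$ only through $v=\operatorname{Var}Y$, so they are absolute for all odd links. Some dependence on $v$ is unavoidable.

\citet{YWCL} print the sample size as $Cs^2\log p\cdot g^2\kappa\omega$. If $C$ may depend on $f$, then Corollary~\ref{cor:high} is exactly their statement, with $C=C_3(g^2\kappa\omega)^{-2}$. If the constants may depend only on $v$, the printed version is false. The factor $g^2\kappa\omega$ then belongs in the denominator, as solving the last inequality of their proof for $n$ also shows. Both negative claims are verified in \S\ref{pf:const}.
\end{remark}

\subsection{Minimax lower bound}

For $0<m<1$ and $L>0$, let $\mathcal F(m,L)$ be the class of $L$-Lipschitz links with $|f|\le1-m$.

\begin{theorem}\label{thm:lower}
Let $2\le s\le p/4$ and $f\in\mathcal F(m,L)$. Every estimator $\widehat\beta$, even one that knows $f$, satisfies
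\[
\sup_{\beta^*}\;\EE\min_{\sigma=\pm1}\|\widehat\beta-\sigma\beta^*\|\ge\frac1{32}\min\Bigl\{1,\;\frac{\sqrt m}{L}\sqrt{\frac{s\log(p/s)}n}\Bigr\},
\]
where the supremum is over $s$-sparse unit vectors.
\end{theorem}

The proof is in \S\ref{pf:lower}. This gives Theorem 3.8 of \citet{YWCL} under the conditions used in its proof, namely $s\ge2$ and $n\gtrsim m(1-m)L^{-2}s\log(p/s)$.

\section{Proofs}

The main theorem uses only Lemma~\ref{lem:mean}, \S\ref{pf:conc} and \S\ref{pf:high}.

\subsection{Proof of Lemma \ref{lem:conc}}\label{pf:conc}

We use two textbook facts \citep[Proposition 5.16, Lemmas 5.2 and 5.4]{V}.
\begin{itemize}
\item \emph{Bernstein's inequality.} An average of $N$ i.i.d.\ sub-exponential variables differs from its mean by more than $C(\sqrt{h/N}+h/N)$ with probability at most $2e^{-h}$. Here $C$ depends only on a bound for the sub-exponential norm.
\item \emph{Nets.} There is a set of at most $9^\ell$ unit vectors $a\in\RR^\ell$ such that $\|B\|\le2\max_a|a^\top Ba|$ for every symmetric $\ell\times\ell$ matrix $B$.
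\end{itemize}
For a fixed unit vector $a$, the quantity $a^\top Ma$ is an average of $n/2$ i.i.d.\ variables. Each lies between $0$ and $8G^2$ for a standard normal $G$. So for $0<h\le7n$ we have $|a^\top Ea|\le C'\sqrt{h/n}$ except with probability $2e^{-h}$, where $C'$ is absolute.

For (a), take $h=7\ell\log p$ and a union bound over the nets of all supports of size $\min\{\ell,p\}$. These contain at most $(9p)^\ell\le p^{5\ell}$ vectors. For (b), take $h=4p$ and a union bound over $9^p\le e^{3p}$ vectors. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}

Since $v\xi\le\lambda g=\phi$, we have $n\ge K^2p/\phi^2\ge p$. We may therefore work on the event $\|E\|\le K\sqrt{p/n}\le\phi$.

The Rayleigh quotient of $M$ is at least $4v+3\phi$ at $\beta^*$ and at most $4v+\phi$ on its orthogonal complement. So the top two eigenvalues satisfy $\widehat\lambda_1\ge4v+3\phi$ and $\widehat\lambda_2/\widehat\lambda_1\le\kappa\le\gamma$. Orient $\widehat\beta$ so that $\alpha>0$. Since $M\succeq0$, expanding in its eigenbasis gives
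\[
\|\beta^t-\widehat\beta\|\le\tan\angle(\beta^t,\widehat\beta)\le\gamma^t\sqrt{1-\alpha^2}/\alpha .
\]
Applying $P=I-\beta^*\beta^{*\top}$ to $M\widehat\beta=\widehat\lambda_1\widehat\beta$ gives $(\widehat\lambda_1-4v)P\widehat\beta=PE\widehat\beta$. Choose $\sigma$ with $\la\widehat\beta,\sigma\beta^*\ra\ge0$. Then
\[
\|\widehat\beta-\sigma\beta^*\|\le\sqrt2\,\|P\widehat\beta\|\le\frac{\sqrt2\,\|E\|}{3\phi}\le\frac Kv\,\frac\lambda\phi\sqrt{\frac pn}.
\]
Adding the two bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:high}}\label{pf:high}

Choose $u=\sigma\beta^*$ with $\la w,u\ra\ge0$, and let $S=\supp u$. For a unit vector $\beta$, let $d(\beta)=\sqrt{1-\la\beta,u\ra^2}$. This is the distance from $u$ to the line through $\beta$, and it is attained at $\la\beta,u\ra\beta$.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $k\ge s$, let $J$ be the index set kept by $T_k(y)$, and let $z$ be any positive multiple of $y$. If
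\[
R:=\bigl(1+\sqrt{s/k}\bigr)\,\|(z-u)_{J\cup S}\|<1,
\]
then $d(T_k(y))\le R$ and $\la T_k(y),u\ra>0$.
\end{lemma}

\begin{proof}
We first show that $\|z_{S\setminus J}\|\le\sqrt{s/k}\,\|z_{J\setminus S}\|$. This is trivial if $S\subseteq J$. Otherwise, with $j=|S\cap J|$, we have $|S\setminus J|/|J\setminus S|\le(s-j)/(k-j)\le s/k$. The inequality follows because no discarded entry is larger in magnitude than a kept one.

Now $z_J-u=(z-u)_{J\cup S}-z_{S\setminus J}$ and $z_{J\setminus S}=(z-u)_{J\setminus S}$. Hence $\|z_J-u\|\le R<1$, and in particular $\la z_J,u\ra>0$. Since $T_k(y)=z_J/\|z_J\|$, both claims follow.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
If $\max_{i,j}|E_{ij}|\le\rho\le\phi/s$, then $d(w)\le s\rho/\phi$.
\end{lemma}

\begin{proof}
Put $D=\Pi-uu^\top$ and $\delta=1-u^\top\Pi u$. Since $\|\Pi\|_F\le\Tr\Pi=1$, we have $\|D\|_F^2\le2\delta$. Lemma~\ref{lem:mean} gives $\la\EE M,D\ra=-4\phi\delta$. Comparing the objective at $\Pi$ and at the feasible point $uu^\top$ therefore yields
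\[
4\phi\delta\le\rho\sum_{i,j}\bigl(|D_{ij}|+|u_iu_j|-|\Pi_{ij}|\bigr)\le2\rho\sum_{i,j\in S}|D_{ij}|\le2\rho s\sqrt{2\delta},
\]
where the middle step uses that the summand vanishes outside $S\times S$. Thus $2\delta\le(s\rho/\phi)^2\le1$. The top eigenvalue of $\Pi$ is then at least $1-\delta\ge1/2$, so $\Pi\succeq ww^\top/2$. Hence $\delta=\la\Pi,I-uu^\top\ra\ge d(w)^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Put $\eps=(K/\phi)\sqrt{k\log p/n}$ and $q=1-2g/3$. If $\eps>1/6$, the claimed bound exceeds $2$ and holds trivially. So let $\eps\le1/6$, which implies $n\ge36k\log p$. By Lemma~\ref{lem:conc}(a) with $\ell=2$ and $\ell=3k$, with probability at least $1-4p^{-4}$,
\[
\max_{i,j}|E_{ij}|\le\|E\|_{(2)}\le\rho,\qquad \|E\|_{(3k)}\le2\phi\eps .
\]
The rest is deterministic. We show by induction that $\la\beta^t,u\ra>0$ and $d_t:=d(\beta^t)\le1/6$. Note that $\sqrt{s/k}\le g/6\le1/6$.

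For $t=0$, apply Lemma~\ref{lem:trunc} to $z=\la w,u\ra w$. By Lemma~\ref{lem:init}, $\|z-u\|=d(w)\le s\rho/\phi\le1/7$. So $\la\beta^0,u\ra>0$ and $d_0\le\frac76\,s\rho/\phi\le1/6$.

For the inductive step, let $x=\la\beta^t,u\ra\beta^t$ and $z=Mx/(4\lambda)$. Then $\|x-u\|=d_t$ and $\la x,u\ra=1-d_t^2$. Lemma~\ref{lem:mean} gives the identity
\begin{equation}\label{key}
z-u=(1-g)(x-u)-g\,d_t^2\,u+\frac{Ex}{4\lambda}.
\end{equation}
Let $J$ be the set kept by $T_k(M\beta^t)$. The set $J\cup S\cup\supp x$ has at most $3k$ elements, and $\|x\|\le1$, so $\|(Ex)_{J\cup S}\|\le2\phi\eps$. Using $d_t\le1/6$, the quantity $R$ in Lemma~\ref{lem:trunc} satisfies
\[
R\le\Bigl(1+\frac g6\Bigr)\Bigl[\Bigl(1-\frac{5g}6\Bigr)d_t+\frac{g\eps}2\Bigr]\le q\,d_t+(1-q)\,\eps\le\frac16 .
\]
Therefore $\la\beta^{t+1},u\ra>0$ and $d_{t+1}\le qd_t+(1-q)\eps\le1/6$, which completes the induction.

The recursion gives $d_t\le\eps+q^td_0$. Since $\la\beta^t,u\ra>0$, we conclude that
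\[
\|\beta^t-u\|\le\sqrt2\,d_t\le\sqrt2\,\eps+\frac{2s\rho}{\phi}\,q^t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $r=s-1$ and $b=\lfloor p/s\rfloor\ge4$. Fix $r$ disjoint blocks of size $b$ in $\{2,\dots,p\}$. Choose an index $j_i$ uniformly from block $i$, independently across blocks, and set
\[
\beta^*=\sqrt{1-\tau^2}\,e_1+\frac\tau{\sqrt r}\sum_{i=1}^re_{j_i},\qquad \tau^2=\min\Bigl\{1,\frac{m\,r\log b}{8nL^2}\Bigr\}.
\]
Let $P$ be the joint law of the indices and the data. Let $Q$ be their joint law when the data are instead generated from $e_1$, independently of the indices.

For two laws on $\{-1,1\}$ with means $a$ and $a'$, the KL divergence is at most the $\chi^2$ divergence $(a-a')^2/(1-a'^2)$. Since $1-f^2\ge m$ and $\|\beta^*-e_1\|^2\le2\tau^2$,
\[
\KL(P\|Q)\le 2nL^2\tau^2/m\le\tfrac14\,r\log b .
\]
Guess $j_i$ by maximizing $|\widehat\beta_j|$ over block $i$, and let $N$ count the correct guesses. Under $Q$ it is binomial with parameters $r$ and $1/b$, so $\EE_Qb^N\le2^r$. The Donsker--Varadhan inequality $\EE_Ph\le\KL(P\|Q)+\log\EE_Qe^h$, with $h=N\log b$, gives $\EE_PN\le3r/4$.

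For either sign $\sigma$, a wrongly guessed block contributes at least $(\tau/\sqrt r-|\widehat\beta_{j_i}|)^2+|\widehat\beta_{j_i}|^2\ge\tau^2/(2r)$ to $\|\widehat\beta-\sigma\beta^*\|^2$. Hence the average risk is at least
\[
\frac\tau{\sqrt2}\,\EE_P\sqrt{1-N/r}\ge\frac\tau{\sqrt2}\,\EE_P(1-N/r)\ge\frac\tau{4\sqrt2}.
\]
The theorem follows from $r\log b\ge\frac14s\log(p/s)$. \qed

\subsection{Proof of the claims in Remark \ref{rem:const}}\label{pf:const}

{\bf Dependence on $v$.} Let $f(z)=-1+2a\,\mathbf 1\{|z|>1\}$. Put $p_1=\PP(|Z|>1)$ and $c=\EE[(Z^2-1)\mathbf 1\{|Z|>1\}]>0$. Then $v=4ap_1(1-ap_1)$ and $\phi=2ac(1-2ap_1)$, so $g$ tends to a limit in $(0,1)$ as $a\to0$.

With absolute constants, both versions of the sample size and the right side of \eqref{orig} would depend on $f$ only through $g$. For any fixed $p$ and $s$, some fixed $n$ and $t$ would then guarantee error below $1/2$ for all small $a$. But all labels equal $-1$ with probability at least $1-na$, whatever $\beta^*$ is. No vector is within $1/2$ of both $\{\pm e_1\}$ and $\{\pm e_2\}$. So for $\beta^*=e_1$ or for $\beta^*=e_2$, the success probability is at most $1/2+na$.

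\medskip\noindent
{\bf The printed sample size.} Let $s\to\infty$ with $p=s^2$, and let the nonzero entries of $\beta^*$ equal $s^{-1/2}$. Take $f$ to be the positive multiple of $\sign(z)$ with $\phi=s^{-1/10}$, so that $v=1$. The printed condition allows $n\asymp s^{17/10}\log p$, and then the right side of \eqref{orig} tends to zero uniformly in $t$.

The off-diagonal entries of $\EE M$ are at most $4\phi/s=o(\rho)$. So for $C_1\ge2K$, Lemma~\ref{lem:conc}(a) shows that, with probability tending to one, $|M_{ij}|<\rho$ for all $i\ne j$ and $M_{jj}\ge3$ for all $j$. Deleting the off-diagonal part of a feasible matrix then keeps it feasible, and strictly improves the objective unless that part is zero. The diagonal entries of a nonzero $M$ are almost surely distinct, so $\Pi=e_je_j^\top$ for some $j$. Hence $\beta^0=\pm e_j$ and
\[
|\la\beta^1,\beta^*\ra|\le s^{-1/2}+\rho\sqrt s/3\to0 .
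\]
This contradicts \eqref{orig} at $t=1$. \qed

\begin{thebibliography}{99}

\bibitem[Duchi and Wainwright(2013)]{DW}
J.~C. Duchi and M.~J. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

\bibitem[Gerchinovitz et~al.(2020)]{GMS}
S.~Gerchinovitz, P.~M\'enard and G.~Stoltz (2020). Fano's inequality for random variables. \emph{Statistical Science} 35. arXiv:1702.05985.

\bibitem[Haj{\l}asz et~al.(2026)]{HMWW}
N.~Haj{\l}asz, C.~Musco, J.~Weare and R.~J. Webber (2026). Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620.

\bibitem[Hardt and Price(2014)]{HP}
M.~Hardt and E.~Price (2014). The noisy power method: a meta algorithm with applications. \emph{NIPS}.

\bibitem[Jain et~al.(2014)]{JTK}
P.~Jain, A.~Tewari and P.~Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}.

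\bibitem[Kumar et~al.(2026)]{KSTZ}
S.~Kumar, P.~Sarkar, K.~Tian and P.~Zhang (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

\bibitem[Lee et~al.(2013)]{LWB}
K.~Lee, Y.~Wu and Y.~Bresler (2013). Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. arXiv:1312.0525.

\bibitem[Liu et~al.(2022)]{Liu}
Z.~Liu, J.~Liu, S.~Ghosh, J.~Han and J.~Scarlett (2022). Generative principal component analysis. \emph{ICLR}. arXiv:2203.09693.

\bibitem[Shen and Li(2018)]{SL}
J.~Shen and P.~Li (2018). A tight bound of hard thresholding. \emph{Journal of Machine Learning Research} 18. arXiv:1605.01656.

\bibitem[Vershynin(2012)]{V}
R.~Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press. arXiv:1011.3027.

\bibitem[Vu et~al.(2013)]{VCLR}
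V.~Q. Vu, J.~Cho, J.~Lei and K.~Rohe (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}.

\bibitem[Wang et~al.(2014)]{WLL}
Z.~Wang, H.~Lu and H.~Liu (2014). Tighten after relax: minimax-optimal sparse PCA in polynomial time. \emph{NIPS}.

\bibitem[Yi et~al.(2015)]{YWCL}
X.~Yi, Z.~Wang, C.~Caramanis and H.~Liu (2015). Optimal linear estimation under unknown nonlinear transform. arXiv:1505.03257.

\bibitem[Yuan and Zhang(2013)]{YZ}
X.-T. Yuan and T.~Zhang (2013). Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research} 14, 899--925. arXiv:1112.2679.

\end{thebibliography}
\end{document}
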